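# Approximate policy evaluation for risk-aware Markov decision processes in time polylogarithmic in the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central-limit approximations evaluate the risk of a policy quickly, but they need an ergodic chain and a horizon long enough for the limit to set in. We give a deterministic algorithm that needs neither. For any stationary policy in a known finite Markov decision process, it computes the $T$-step value-at-risk up to a factor $1\pm\epsilon$ in the risk level $\lambda\le1/2$. Its operation count is cubic in the number of states, up to logarithms, and polylogarithmic in $T$ and $1/\lambda$. On rational undiscounted instances, its running time is polynomial in $1/\epsilon$ and the input length, with $T$ and $\lambda$ written in binary.

The algorithm rests on a distribution-free theorem. Round independent random variables, preserving means, on cells whose mass is at most $\gamma$ times that of either tail. Then the distribution function of their sum moves by $O(\sqrt\gamma)$, however many summands there are, and this order is optimal. We also approximate the global optimum over policies that switch among listed stationary policies at listed dates, and show that this becomes NP-hard when the dates are free.

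## 1 Introduction

A stationary policy turns a finite Markov decision process (MDP) into a Markov reward process. Its expected reward over $T$ steps can be found with $O(\log T)$ matrix products. Risk is harder to evaluate. The value-at-risk is a quantile of the total reward, whose law may have exponentially many atoms, and exact tail probabilities are #P-hard to compute even for independent rewards (Kleinberg et al., 2000).

Yu, Yu and Xu (2015) proposed to handle long horizons through the Edgeworth expansion of Kontoyiannis and Meyn (2003). Their method solves a Poisson equation on the state space and does not slow down as $T$ grows. It assumes geometric ergodicity, positive asymptotic variance and a strongly nonlattice reward. Its error is $o(T^{-1/2})$ for a fixed chain, which gives no guarantee at a given horizon. For example, a large loss that strikes with probability $1/T$ per step takes only $O(\log T)$ bits to describe, and it keeps the total reward far from Gaussian. An additive error also says little at small risk levels.

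In this work, we show that long-horizon risk evaluation is tractable for every known finite MDP. Our first contribution is a theorem that takes the place of the central limit theorem. A suitable rounding of independent summands changes both tails of their sum by a small relative error, down to a prescribed probability, and *the error does not grow with the number of summands* (Theorem 1).

Our second contribution is a policy evaluation algorithm (Theorem 2). With $n$ states and action set $\mathcal A$, it uses
$$\tilde O\big(n^3\epsilon^{-4}+n^2|\mathcal A|\big)$$
arithmetic operations, where $\tilde O$ hides a polynomial in $\log(n|\mathcal A|T/(\epsilon\lambda))$. For $\lambda\le 1/2$, it returns a number between the true values-at-risk at levels $(1-\epsilon)\lambda$ and $(1+\epsilon)\lambda$. The operation count does not depend on the transition probabilities, the rewards or the discount factor. The chain may be reducible or periodic, and the rewards may have either sign. We bound the bit complexity as well; for discounted rewards, that bound allows an exponentially small additive error in the reward.

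Our third contribution is a policy improvement algorithm with a global guarantee, for undiscounted problems in which the policy is revised at listed dates (Theorem 3). Three hardness results mark the limits of these guarantees (Theorem 4).

### 1.1 Distinction from related works

The closest algorithms are the deterministic approximation schemes for counting knapsack solutions (Gopalan et al., 2011), for tails of independent sums (Li and Shi, 2014), and for monotone stochastic dynamic programs (Halman et al., 2014). They round to geometrically spaced values and add up one error per step. Their running time is therefore polynomial in $T$, which is exponential in the length of our input. Repeated squaring does not repair this analysis, since an error in a block of length $2^k$ is counted $T/2^k$ times. We know of no earlier scheme with our guarantee that is polynomial in $\log T$. Direct simulation needs at least order $1/\lambda$ runs.

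Several ingredients of the algorithm are familiar. Gopi et al. (2021) use mean-preserving discretization in privacy accounting, and Ghazi et al. (2022) combine it with recursive self-composition to obtain polylogarithmic running times for a class of mechanisms. These guarantees allow an additive error in the threshold, which can change a tail probability completely when rewards occur on several scales. Splitting an atom between two neighboring grid points is the categorical projection of distributional reinforcement learning (Bellemare et al., 2023). The usual guarantees there are in the Cramér or Wasserstein metric and depend polynomially on the effective horizon. Cells that shrink in proportion to the tail mass and retain their means appear in the $t$-digest (Dunning and Ertl, 2019). What is new here is their stability under an unlimited number of convolutions.

On the probabilistic side, Theorem 1 is in the spirit of the uniform limit theorems of Kolmogorov (1956), which concern approximation by infinitely divisible laws. We borrow from that theory the separation of a sum into a few large and many small contributions. Our notion of closeness and Lemma 1 follow the composition arguments of differential privacy (Dwork et al., 2010).

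Section 2 fixes the model and the notion of approximation. Section 3 presents the rounding theorem and evaluates policies over finite and infinite horizons. Section 4 treats policy improvement and hardness, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem formulation

Consider an MDP with a finite state set $\mathcal X$ of size $n$, a finite action set $\mathcal A$, known transition probabilities $P(x'|x,a)$, real rewards $r(x,a,x')$ and a discount factor $\beta\in(0,1]$. Write $\|r\|=\max|r|$. Stationary policies may be randomized. From a given initial state $x_0$, a policy $\pi$ collects
$$S_T^\pi=\sum_{t=0}^{T-1}\beta^t\,r(x_t,a_t,x_{t+1}).$$
The undiscounted case $\beta=1$ is the one studied by Yu, Yu and Xu (2015). For a random variable $S$, or its law, define
$$q_\lambda(S)=\inf\{y:\mathbb P(S\le y)>\lambda\},\qquad \mathrm{VaR}_\lambda(S)=-q_\lambda(S),$$
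and let $\mathrm{AVaR}_\lambda(S)=\lambda^{-1}\int_0^\lambda\mathrm{VaR}_u(S)\,du$ be the average value-at-risk.

We use two measures of cost. The *operation count* is the number of arithmetic operations and comparisons on real numbers. The *running time* is the number of bit operations on a rational instance. In that case, the input length includes $P$, $r$, $\beta$, the policies, $T$ and any risk level or threshold, all written in binary.

For probability laws $\mu,\nu$ on $\mathbb R$, write $\mu\approx_{\epsilon,\delta}\nu$ if every monotone function $f:\mathbb R\to[0,1]$ satisfies
$$\mu(f)\le e^\epsilon\big(\nu(f)+\delta\big)\quad\text{and}\quad \nu(f)\le e^\epsilon\big(\mu(f)+\delta\big).\tag{1}$$
Thus both tails agree to relative error $O(\epsilon)$ wherever they exceed $\delta/\epsilon$. It suffices to check (1) for indicators of closed half-lines: open half-lines are monotone limits of these, and $f=\int_0^1\mathbf 1\{f>t\}\,dt$.

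The relation holds *with slack* $\eta$ if (1) holds after $f$ is replaced on the right-hand sides by $z\mapsto\sup_{|u|\le\eta}f(z+u)$. There is no slack unless we say so. The following facts are immediate.

- The parameters $\epsilon,\delta,\eta$ add along a chain of approximations.
- The relation is preserved by mixtures with common weights.
- Total variation distance at most $\delta$ implies $\approx_{0,\delta}$.
- A coupling at distance at most $\eta$ implies $\approx_{0,0}$ with slack $\eta$.

## 3 Policy evaluation

We first study sums of independent rewards. The result then applies to a Markov reward process, because the rewards of consecutive blocks of time are independent given the states at the block boundaries.

### 3.1 Rounding independent rewards

**Definition 1.** Two probability laws $\mu,\nu$ are *$\gamma$-matched* if they can be written as
$$\mu=\sum_{c=1}^k p_c\,\mu^c,\qquad \nu=\sum_{c=1}^k p_c\,\nu^c,$$
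with positive weights $p_c$ and the following two properties.

1. The probability laws $\mu^c,\nu^c$ have the same mean and are carried by an interval $[a_c,b_c]$, called a *cell*. The cells are ordered: $b_c\le a_{c+1}$.
2. Whenever $a_c<b_c$,
$$p_c\le\gamma\min\{p_{<c},\,p_{>c}\},\tag{2}$$
where $p_{<c}=\sum_{c'<c}p_{c'}$ and $p_{>c}=\sum_{c'>c}p_{c'}$.

There is no restriction on the lengths of the cells. The definition is symmetric in $\mu,\nu$ and invariant under invertible affine maps of the line. A finitely supported law is matched with itself, using one-point cells.

**Theorem 1.** *Let $0<\gamma\le1/64$, let $j\ge1$ be arbitrary, and let $\mu_i,\nu_i$ be $\gamma$-matched for $i=1,\dots,j$. Put $\bar\mu=\mu_1*\cdots*\mu_j$ and $\bar\nu=\nu_1*\cdots*\nu_j$.*

*(a) For every $L>0$, we have $\bar\mu\approx_{\epsilon,\delta}\bar\nu$ with $\epsilon=70\sqrt\gamma\,L$ and $\delta=4e^{-L}$.*

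*(b) There is an absolute constant $C$ such that*
$$\sup_y\big|\bar\mu(-\infty,y]-\bar\nu(-\infty,y]\big|\le C\sqrt\gamma .$$

*(c) There is an absolute constant $c_0>0$ such that, for every $\gamma\le1/64$, some identically distributed summands make this supremum at least $c_0\sqrt\gamma$.*

*Outline of the proof.* We choose a scale $R$ at which the summands, clipped at distance $R$ from their medians, have total variance $R^2L/\gamma$. In expectation, only $O(L/\gamma)$ summands fall farther out. Their rounding errors are offset by reweighting the tails by a factor $1\pm\gamma$. The remaining errors are centered, and with high probability they total at most $4LR$. They are offset by occasionally replacing a summand with a smaller independent copy. Both corrections change the product measure only slightly, as the next lemma shows.

**Lemma 1.** *Let $\rho_i$ and $\rho_i'=(1+\phi_i)\rho_i$ be probability measures, for $i=1,\dots,j$. Suppose that $|\phi_i|\le b\le1/2$ and $\sum_i\rho_i(\phi_i^2)\le v$. Then for every event $E$ and every $L>0$,*
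$$\Big(\bigotimes_i\rho_i'\Big)(E)\le \exp\big(v+\sqrt{3vL}+bL\big)\Big(\bigotimes_i\rho_i\Big)(E)+e^{-L}.$$

We next construct matched laws with few atoms. Let $1/\gamma\ge64$ and $h\ge2$ be integers, and put $\tau=2^{-h}$. Divide each interval $[2^{-l-1},2^{-l}]$, for $1\le l<h$, into $1/\gamma$ equal parts. Let $\mathcal U$ consist of the resulting endpoints $u$ and their reflections $1-u$.

For a finitely supported law $\mu$, call the quantiles $q_u(\mu)$, $u\in\mathcal U$, its *knots*. The rounded law $\mathcal R\mu$ is obtained in two steps.

1. Move all mass beyond the two extreme knots onto those knots. Call the result $\mu^*$.
2. Split each atom lying between consecutive knots among those two knots, preserving its mean.

**Lemma 2.** *The law $\mathcal R\mu$ has at most $M=2h/\gamma$ atoms, all of which are atoms of $\mu$. The laws $\mu^*$ and $\mathcal R\mu$ are $\gamma$-matched, and $\mu^*$ is within total variation distance $2\tau$ of $\mu$.*

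### 3.2 The horizon is finite

A *block* $K$ of length $\ell$ assigns to each starting state $x$ a finitely supported law $K(x)$ of a pair (final state, reward). A stationary policy defines a block $K^\pi$ of length one. The *empty block* has length zero, keeps the state and pays nothing.

The concatenation $K*K'$ draws $(x',z)$ from $K(x)$, draws $(x'',z')$ from $K'(x')$, and returns $(x'',z+\beta^\ell z')$. Lengths add, and concatenation is associative. The law of $(x_T,S_T^\pi)$ is $(K^\pi)^{*T}(x_0)$.

The rounded block $\mathcal RK$ keeps the law of the final state and applies $\mathcal R$ to the conditional reward law for each pair of starting and final states. We write $K\approx_{\epsilon,\delta}K'$ if (1) holds for $K(x)$ and $K'(x)$, for every $x$ and every $f:\mathcal X\times\mathbb R\to[0,1]$ that is monotone in the reward.

**Lemma 3.** *Rounding any of the blocks in a concatenation of $j$ blocks gives an approximation to that concatenation with parameters $\epsilon=70\sqrt\gamma\,L$ and $\delta=4e^{-L}+2j\tau$, for every $L>0$.*

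The number of blocks enters only through $j\tau$, and the number of atoms is only logarithmic in $1/\tau$. Repeated squaring therefore incurs one small error per doubling.

**Algorithm 1: Policy evaluation**

1. **Input:** stationary policy $\pi$, horizon $T$, accuracies $\epsilon,\delta\in(0,1/2]$.
2. Set
$$D=\lfloor\log_2T\rfloor+2,\quad L=\Big\lceil\log_2\frac{8D}{\delta}\Big\rceil,\quad \gamma=\Big\lceil\frac{70DL}{\epsilon}\Big\rceil^{-2},\quad h=\Big\lceil\log_2\frac{6DT}{\delta}\Big\rceil .$$
3. Let $K_0=\mathcal RK^\pi$, and let $J_0$ be the empty block.
4. For $k=0,\dots,D-2$:
   - set $K_{k+1}=\mathcal R(K_k*K_k)$;
   - set $J_{k+1}=\mathcal R(K_k*J_k)$ if $\lfloor T/2^k\rfloor$ is odd, and $J_{k+1}=J_k$ otherwise.
5. **Output:** the block $J=J_{D-1}$.

Our main result bounds the error and the cost of this algorithm.

**Theorem 2.** *Let $\pi$ be any stationary policy in a finite MDP, and let $T\ge1$ and $\epsilon,\delta\in(0,1/2]$.*

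*(a) For every $\beta\in(0,1]$, the output of Algorithm 1 satisfies*
$$J\approx_{\epsilon,\delta}(K^\pi)^{*T}.\tag{3}$$
*Each of its conditional reward laws has at most $M=O(\epsilon^{-2}\log^5(T/\delta))$ atoms. The operation count is*
$$O\big(n^3M^2\log(nM)\log(2T)+n^2|\mathcal A|\log(2|\mathcal A|)\big).$$

*(b) On rational instances with $\beta=1$, a finite-precision version achieves (3). Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.*

*(c) On rational instances with $\beta<1$, a finite-precision version achieves (3) with any prescribed slack $\eta\in(0,1/2]$. Its running time is polynomial in the same quantities and $\log(1/\eta)$.*

A single run evaluates the risk at a whole range of levels.

**Corollary 1.** *Let $\epsilon,\lambda_0\in(0,1/2]$. Apply Theorem 2(a) or (b) with accuracies $\epsilon/4$ and $\epsilon\lambda_0/4$, and let $\hat S$ be the reward under $J(x_0)$. Then for all $\lambda\in[\lambda_0,1/2]$,*
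$$\mathrm{VaR}_{(1+\epsilon)\lambda}(S_T^\pi)\le \mathrm{VaR}_\lambda(\hat S)\le \mathrm{VaR}_{(1-\epsilon)\lambda}(S_T^\pi).\tag{4}$$
*The same inequalities hold for $\mathrm{AVaR}$, up to an additive error of $2T\|r\|\lambda_0/\lambda$.*

The additive error can be made exponentially small at polynomial cost, by decreasing $\lambda_0$. We can also fix the threshold and approximate the probability.

**Corollary 2.** *Consider a rational instance with $\beta=1$ and a threshold $y$, and let $p=\mathbb P(S_T^\pi\le y)$. Whether $p=0$ is decidable in polynomial time. If $p>0$, then $p$ can be computed deterministically to relative error $\epsilon$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/p)$.*

Writing such an answer as a fraction already takes order $\log(1/p)$ bits.

### 3.3 The horizon is infinite

Since an exponentially long horizon has polynomial cost, infinite horizons can be truncated even when the chain moves exponentially slowly.

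**Corollary 3.** *Consider a stationary policy in a rational instance, and let $\epsilon,\delta,\eta\in(0,1/2]$.*

*(a) Suppose that $\beta=1$ and that a given target set is reached almost surely. Let $S$ be the reward collected until then. An $(\epsilon,\delta)$-approximation to the law of $S$ is computable in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.*

*(b) Suppose that $\beta<1$, and let $S=S_\infty^\pi$. The same holds with slack $\eta$, in time that is also polynomial in $\log(1/\eta)$.*

The exact threshold problem in (a) is hard for both PP and PosSLP (Haase and Kiefer, 2015). In (b), the discount factor is given in binary and may be exponentially close to one.

## 4 Policy improvement

In this section, the instance is rational and $\beta=1$. After clearing denominators, the rewards are integers.

We are given a list of dates $0=t_0<t_1<\dots<t_H=T$ in binary and, for each $k<H$, a nonempty list $\Pi_k$ of stationary policies. A *review policy* chooses a member of $\Pi_k$ at date $t_k$ and follows it until $t_{k+1}$. The choice may be randomized and may depend on the entire history, including the reward collected so far. We seek the review policy with the smallest value-at-risk.

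We combine Algorithm 1 with the usual rounding of monotone value functions (Halman et al., 2014). For a block $K$ and a function $F$ on $\mathcal X\times\mathbb Z$, write
$$KF(x,y)=\mathbb E_{(x',z)\sim K(x)}\,F(x',y-z).$$

**Algorithm 2: Policy improvement**

1. **Input:** dates $t_k$, lists $\Pi_k$, and $\lambda,\epsilon\in(0,1/2]$. Set $\epsilon'=\epsilon/(16H)$ and $\delta'=\epsilon'\lambda$.
2. For each $k$ and $\pi\in\Pi_k$, use Theorem 2(b) to compute
$$J_k^\pi\approx_{\epsilon',\delta'}(K^\pi)^{*(t_{k+1}-t_k)}.$$
3. Set $\hat F_H(x,y)=\mathbf 1\{y>0\}$.
4. For $k=H-1,\dots,0$, obtain $\hat F_k$ by rounding the values of $\min_{\pi\in\Pi_k}J_k^\pi\hat F_{k+1}$ up to the grid
$$\{0\}\cup\big\{\min\{1,\delta'(1+\epsilon')^i\}:i\ge0\big\}.$$
5. Let $\hat y$ be the largest integer with $\hat F_0(x_0,\hat y)\le(1+\epsilon/2)\lambda$.
6. **Output:** $\hat y$ and the following review policy $\hat\pi$. At date $t_k$, in state $x$ with collected reward $z$, choose $\pi\in\Pi_k$ to minimize $J_k^\pi\hat F_{k+1}(x,\hat y-z)$.

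**Theorem 3.** *Algorithm 2 runs in time polynomial in $1/\epsilon$ and the input length, which includes the lists of dates and policies. Its output satisfies*
$$\mathrm{VaR}_{(1+\epsilon)\lambda}\big(S_T^{\hat\pi}\big)\ \le\ -\hat y\ \le\ \min_{\pi}\mathrm{VaR}_\lambda(S_T^\pi),\tag{5}$$
*where the minimum is over all review policies.*

Three natural strengthenings of our guarantees are out of reach.

**Theorem 4.** *Suppose that $\mathrm P\ne\mathrm{NP}$.*

*(a) The polynomial dependence on $1/\epsilon$ in Theorem 2(b) cannot be replaced by a polynomial dependence on $\log(1/\epsilon)$.*

*(b) If the level is specified as $\lambda=2^{-\ell}$ with $\ell$ in binary, no polynomial-time algorithm finds a number $\hat y$ as in (5). This holds even for $\epsilon=1/2$ and one-element lists $\Pi_k$.*

*(c) If every step is a review date and only $T$ is specified, no polynomial-time algorithm finds a number $\hat y$ as in (5). This holds even for $\epsilon=1/2$ and one common list of two policies.*

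Part (a) is the standard hardness of knapsack counting. Part (c) uses the prime-residue encoding of Stockmeyer and Meyer (1973).

## 5 Conclusion

The value-at-risk of a stationary policy in a known finite MDP can be approximated, with a relative error in the risk level, at a cost polylogarithmic in the horizon. This does not require the total reward to be close to Gaussian. It follows from the fact that mean-preserving rounding on a geometric quantile grid does not accumulate error under convolution.

We have not optimized the constants or the powers of the logarithms, and they are large. One question remains open: for a single stationary policy, can the dependence on $\log(1/p)$ in Corollary 2 be removed when the answer is written in floating point? The construction for Theorem 4(b) rules this out, unless $\mathrm P=\mathrm{NP}$, for policies that change at listed dates.

## Appendix

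We use three classical inequalities for independent random variables $\xi_i$. For the first two, see Boucheron et al. (2013).

- **Bernstein.** If $\mathbb E\xi_i=0$, $\xi_i\le b$ and $\sum_i\mathbb E\xi_i^2\le V$, then
$$\mathbb P\Big(\sum_i\xi_i>\sqrt{2VL}+bL\Big)\le e^{-L}.$$
- **Chernoff.** If $\xi_i\in[0,1]$ and $\sum_i\mathbb E\xi_i=m$, then $\mathbb P(\sum_i\xi_i<m/2)\le e^{-m/8}$.
- **Esseen (1968).** Let $\xi_i'$ be independent copies. There is an absolute constant $C_0$ such that every closed interval $I$ of length $R$ satisfies
$$\mathbb P\Big(\sum_i\xi_i\in I\Big)\le C_0\Big(\sum_i\mathbb E\min\big\{(\xi_i-\xi_i')^2/R^2,\,1\big\}\Big)^{-1/2}.$$

### A.1 Proof of Lemma 1

We have $\rho_i(\phi_i)=0$. Under $\rho_i'$, the variable $\phi_i$ therefore has mean $\rho_i(\phi_i^2)\ge0$ and variance at most $\frac32\rho_i(\phi_i^2)$. It exceeds its mean by at most $b$. By Bernstein's inequality,
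$$\sum_i\phi_i\le v+\sqrt{3vL}+bL$$
outside a set of $\bigotimes_i\rho_i'$-probability at most $e^{-L}$. The density of $\bigotimes_i\rho_i'$ with respect to $\bigotimes_i\rho_i$ is $\prod_i(1+\phi_i)\le\exp(\sum_i\phi_i)$. Splitting $E$ along the exceptional set proves the lemma. ∎

### A.2 Proof of Theorem 1

The hypothesis is invariant under reflection and under exchanging the two families. For (a) and (b), it therefore suffices to bound $\bar\mu(-\infty,y]$ from above in terms of $\bar\nu(-\infty,y]$. Fix $y$ and $L>0$, and put $N=L/\gamma$.

**Step 1: choice of scale.** Let $m_i$ be a median of $\nu_i$. For $R>0$, define
$$g_i(x)=\max\{-R,\min\{R,x-m_i\}\},\qquad v_i=R^{-2}\operatorname{Var}_{\nu_i}(g_i)\in[0,1].$$
The sum $\sum_iv_i$ is continuous in $R$, and it tends to zero as $R\to\infty$. If it equals $N$ for some $R$, fix such an $R$. Otherwise it is smaller than $N$ for all $R$, and we fix $R$ so that $2R$ is smaller than every positive cell length.

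A cell of positive length for the pair $\mu_i,\nu_i$ is *inner* if it is contained in $[m_i-R,m_i+R]$, and *outer* otherwise. Thus $\sum_iv_i\le N$, with equality whenever an inner cell exists.

Let $\omega_i$ be the mixture with the same weights that uses the components of $\mu_i$ on inner cells and those of $\nu_i$ on all other cells. Put $\bar\omega=\omega_1*\cdots*\omega_j$. The laws $\mu_i,\omega_i$ differ only on outer cells, and $\omega_i,\nu_i$ differ only on inner cells.

Let $X_i,X_i'$ be independent with law $\nu_i$, and put $Y_i=g_i(X_i)$ and $Y_i'=g_i(X_i')$. Then
$$R^2v_i=\mathbb E\,(Y_i-Y_i')_+^2 .\tag{6}$$

**Step 2: outer cells.** Let
$$u_i=\max\{\mathbb P(X_i>m_i+R),\ \mathbb P(X_i<m_i-R)\}\le\tfrac12 .$$
Since zero is a median of $Y_i$, equation (6) gives $v_i\ge u_i/2$. Hence $\sum_iu_i\le2N$.

Fix $i$ and suppress it in the notation for cells. For an outer cell, either $b_c>m_i+R$, so that $p_{>c}\le u_i$, or $a_c<m_i-R$, so that $p_{<c}\le u_i$.

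The distribution functions $F_{\mu_i}$ and $F_{\omega_i}$ agree outside the disjoint intervals $[a_c,b_c)$ of the outer cells. On such an interval they differ by at most $p_c$, while $F_{\omega_i}\ge p_{<c}$ and $1-F_{\omega_i}\ge p_{>c}$. By (2), everywhere on the line,
$$F_{\mu_i}\le\Psi_i\circ F_{\omega_i},\qquad\text{where }\Psi_i(t)=t+\gamma\min\{t,1-t,u_i\}.$$

The function $\Psi_i$ is a distribution function on $[0,1]$, with density $1+\phi_i$ for
$$\phi_i(t)=\gamma\big(\mathbf 1\{t<u_i\}-\mathbf 1\{t>1-u_i\}\big).$$
Take independent $U_i$ with distribution functions $\Psi_i$. Then $q_{U_i}(\omega_i)$ has distribution function $\Psi_i\circ F_{\omega_i}$, so it is stochastically smaller than $\mu_i$. Therefore
$$\bar\mu(-\infty,y]\le\mathbb P\Big(\sum_iq_{U_i}(\omega_i)\le y\Big).\tag{7}$$

If the $U_i$ were uniform, the right side would equal $\bar\omega(-\infty,y]$. We have $|\phi_i|\le\gamma$ and
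$$\sum_i\int_0^1\phi_i^2=2\gamma^2\sum_iu_i\le4\gamma L.\tag{8}$$
Since $\gamma\le\sqrt\gamma/8$, the exponent in Lemma 1 is at most $(5\gamma+\sqrt{12\gamma})L\le5\sqrt\gamma\,L$. Thus
$$\bar\mu(-\infty,y]\le e^{5\sqrt\gamma L}\,\bar\omega(-\infty,y]+e^{-L}.\tag{9}$$

If there are no inner cells, then $\bar\omega=\bar\nu$ and (a) follows. In Steps 3 and 4 we may therefore assume that $\sum_iv_i=N$.

**Step 3: the error on inner cells.** Fix $i$, and write $d_c=b_c-a_c$. Generate $X_i$ and $X_i'$ by first drawing their cell labels $C$ and $C'$.

If $c$ is inner and $C'<c<C$, then $[Y_i',Y_i]$ contains $[a_c-m_i,b_c-m_i]$. These shifted cells have disjoint interiors. Hence
$$(Y_i-Y_i')_+^2\ge\sum_{c\text{ inner}}d_c^2\,\mathbf 1\{C'<c<C\}.$$
By (2), the smaller of $p_{<c}$ and $p_{>c}$ is at least $p_c/\gamma$, and the larger is at least $1/3$. Taking expectations and using (6) gives
$$\sum_{c\text{ inner}}p_cd_c^2\le3\gamma R^2v_i.\tag{10}$$

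Couple $X_i$ with a variable $W_i$ of law $\omega_i$ by using the same cell label. On an inner cell, draw them conditionally independently. On any other cell, let them be equal. Do this independently for each $i$.

The differences $X_i-W_i$ are centered, because matched components have equal means. They are bounded in absolute value by $2R$. Their conditional second moment on an inner cell is at most $d_c^2/2$. By (10),
$$\sum_i\mathbb E(X_i-W_i)^2\le\tfrac32\gamma NR^2=\tfrac32LR^2.\tag{11}$$
Since $\sqrt3+2<4$, Bernstein's inequality yields
$$\mathbb P\Big(\sum_i(X_i-W_i)>4LR\Big)\le e^{-L}.\tag{12}$$

**Step 4: offsetting that error.** Independently for each $i$, replace $X_i$ by $X_i'$ with conditional probability
$$16\gamma\,(Y_i-Y_i')_+/R\le32\gamma\le\tfrac12 .$$
Call the resulting variable $Z_i$. Let $G_i=Y_i-Y_i'$ if the replacement occurs, and $G_i=0$ otherwise.

Since $g_i$ is nondecreasing and $1$-Lipschitz, we have $Z_i\le X_i-G_i$ and $0\le G_i\le2R$. By (6),
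$$\sum_i\mathbb EG_i=16\gamma NR=16LR .$$
Chernoff's inequality, applied to the variables $G_i/(2R)$, gives $\mathbb P(\sum_iG_i<8LR)\le e^{-L}$. Together with (12), this shows that
$$\mathbb P\Big(\sum_iZ_i>\sum_iW_i\Big)\le2e^{-L}.\tag{13}$$

The $Z_i$ are independent. The density of $Z_i$ with respect to $\nu_i$ at $x$ is
$$1-\frac{16\gamma}R\,\mathbb E\big(g_i(x)-Y_i'\big)_++\frac{16\gamma}R\,\mathbb E\big(Y_i-g_i(x)\big)_+=1-\frac{16\gamma}R\big(g_i(x)-\mathbb EY_i\big).$$
Lemma 1 applies with $b=32\gamma$ and $v=256\gamma^2N=256\gamma L$. Its exponent is $(288\gamma+\sqrt{768\gamma})L\le64\sqrt\gamma\,L$. With (13), we obtain
$$\bar\omega(-\infty,y]\le e^{64\sqrt\gamma L}\,\bar\nu(-\infty,y]+3e^{-L}.$$
Combining this with (9) proves (a).

**Step 5: proof of (b).** Use the same construction with $L=1$, so that $N=1/\gamma\ge64$.

By (8), the chi-square divergence of the law of $(U_i)$ from the uniform law is at most $e^{4\gamma}-1$. Their total variation distance is therefore at most $2\sqrt\gamma$, and (7) gives
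$$\bar\mu(-\infty,y]\le\bar\omega(-\infty,y]+2\sqrt\gamma .$$
It remains to compare $\bar\omega$ with $\bar\nu$. Again we may assume that $\sum_iv_i=N$.

The function $g_i$ is affine on inner cells. It therefore has the same mean under $\omega_i$ and $\nu_i$, and its two variances differ by at most $\frac14\sum_{c\text{ inner}}p_cd_c^2$. By (10), both variances are at least $R^2v_i/2$.

If $\xi,\xi'$ are independent copies with either law, then $|g_i(\xi)-g_i(\xi')|\le\min\{|\xi-\xi'|,2R\}$. It follows that
$$\mathbb E\min\big\{(\xi-\xi')^2/R^2,\,1\big\}\ge\frac{\operatorname{Var}g_i(\xi)}{2R^2}\ge\frac{v_i}4 .$$

Since each $v_i\le1$, we can divide the indices into two groups whose sums of $v_i$ are both at least $N/3$. By Esseen's inequality, the sum over either group, under either family of laws, gives mass at most $C_1\sqrt\gamma$ to each interval of length $R$. Here $C_1=\sqrt{12}\,C_0$.

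Now replace $W_i$ by $X_i$ in one group $I$. The other group is independent of this group. Conditioning on the variables in $I$ and using (11), the distribution function of the total changes by at most
$$C_1\sqrt\gamma\,\Big(1+R^{-1}\,\mathbb E\Big|\sum_{i\in I}(X_i-W_i)\Big|\Big)\le C_1\big(1+\sqrt{3/2}\big)\sqrt\gamma .$$
Replacing the second group in the same way proves (b).

**Step 6: proof of (c).** Let $p=\gamma/3$. Let $\mu$ be uniform on $\{-1,1\}$, and let $\nu$ put mass $p$ at zero and mass $(1-p)/2$ at each of $\pm1$. These laws are $\gamma$-matched, with cells $\{-1\}$, $[-1,1]$, $\{1\}$ and middle weight $p$.

Take an odd integer $j\in[1/p,1/p+2]$. Both $j$-fold convolutions are symmetric, and $\bar\mu\{0\}=0$. Considering the outcomes with exactly one zero summand, we get
$$\bar\nu\{0\}\ge jp(1-p)^{j-1}\binom{j-1}{(j-1)/2}2^{-(j-1)}\ge2c_0\sqrt\gamma$$
for an absolute constant $c_0>0$. The distribution functions differ at zero by $\bar\nu\{0\}/2$. ∎

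### A.3 Proof of Lemma 2

The set $\mathcal U$ has $2(h-1)/\gamma+1\le M$ points, and each knot is an atom of $\mu$. At most $\tau$ of the mass lies strictly beyond each extreme knot. This gives the total variation bound.

Let $Q(u)$ be $q_u(\mu)$ clipped to the two extreme knots. For uniform $U$, the variable $Q(U)$ has law $\mu^*$. Decompose this law according to the interval of the partition of $(0,1)$ by $\mathcal U$ that contains $U$.

The two end intervals give one-point cells. Any other interval $(u,u')$ gives a component carried by $[q_u(\mu),q_{u'}(\mu)]$, whose endpoints are equal or consecutive knots. Splitting sends this component to a law on those endpoints with the same mean. Finally, the grid satisfies $u'-u\le\gamma\min\{u,1-u'\}$, which is (2). ∎

### A.4 Proof of Lemma 3

Fix the starting state. Rounding does not change the law of the sequence of states at the block boundaries. Condition on this sequence. The final state is then fixed, and the total reward is a sum of independent block rewards multiplied by deterministic positive discount factors.

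By Lemma 2, replacing the selected conditional laws $\mu$ by $\mu^*$ changes the law of the sum by at most $2j\tau$ in total variation. Each $\mu^*$ is $\gamma$-matched with $\mathcal R\mu$, and each untouched law is matched with itself. Multiplication by a discount factor preserves matching. Apply Theorem 1(a), and then average over the boundary states. ∎

### A.5 Proof of Theorem 2

**(a)** The block $K_k$ has length $2^k$, and $J_k$ has length $T\bmod2^k$. Consider the concatenations
$$E_k=K_k^{*\lfloor T/2^k\rfloor}*J_k,\qquad 0\le k\le D-1 .$$
Each has at most $T$ nonempty blocks. The first is obtained from $(K^\pi)^{*T}$ by rounding every block. The last equals $J$, because $2^{D-1}>T$.

To pass from $E_k$ to $E_{k+1}$, group the copies of $K_k$ in pairs from the left. If one copy remains, group it with $J_k$. By associativity, this does not change the concatenation. Rounding all the newly formed blocks gives $E_{k+1}$.

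Thus $D$ applications of Lemma 3 connect $(K^\pi)^{*T}$ to $J$. The parameters of Algorithm 1 satisfy
$$70D\sqrt\gamma\,L\le\epsilon,\qquad D\big(4e^{-L}+3T\tau\big)\le\delta.\tag{14}$$
This proves (3), with $T\tau$ to spare at each stage.

The bound on $M=2h/\gamma$ follows because $D$, $L$ and $h$ are all $O(\log(T/\delta))$. In one concatenation, each of the $n^2$ pairs of starting and final states produces at most $nM^2$ weighted atoms. We sort them, and then find the knots and split the atoms by linear scans. This costs $O(n^3M^2\log(nM))$ operations. There are at most $2D$ concatenations, and the factors $\beta^{2^k}$ are obtained by squaring. Forming $K_0$ costs $O(n^2(|\mathcal A|\log(2|\mathcal A|)+M))$.

**(b)** Clear the denominators of the rewards. By Lemma 2, every reward atom that occurs is then an integer of absolute value at most $2T\|r\|$. Only the probabilities need finite precision.

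Put $B=h+\lceil\log_2(nM)\rceil$. After each application of $\mathcal R$, and for each starting state, round the at most $nM$ joint probabilities down to multiples of $2^{-B}$. Give the missing mass to one existing atom. This changes the law from each starting state by at most $\tau$ in total variation.

By coupling the blocks successively, a concatenation of at most $T$ blocks changes by at most $T\tau$. This additional error is already included in (14). All stored numbers now have polynomial length, and a single concatenation and rounding can be performed exactly in polynomial time.

**(c)** Treat the probabilities as in (b). In addition, compute each new reward $z+\beta^\ell z'$ on a fixed dyadic grid, with error at most $\eta/(DT)$. The rewards remain bounded in absolute value by $2T\|r\|+2\eta$. Polynomially many bits of each $\beta^{2^k}$ therefore suffice. They can be obtained by truncated squaring, since squaring on $[0,1]$ at most doubles an error.

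At each stage, these numerical errors move the total reward by at most $\eta/D$ under the natural coupling. We then apply Lemma 3 to the computed blocks as before. The slacks add up to at most $\eta$. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** Put $S=S_T^\pi$ and $\hat q=q_\lambda(\hat S)$. Since $\hat S$ has finite support,
$$\mathbb P(\hat S<\hat q)\le\lambda<\mathbb P(\hat S\le\hat q).$$
By (1) and $\lambda_0\le\lambda$,
$$\mathbb P(S<\hat q)\le e^{\epsilon/4}(1+\epsilon/4)\lambda\le(1+\epsilon)\lambda,$$
$$\mathbb P(S\le\hat q)>(e^{-\epsilon/4}-\epsilon/4)\lambda\ge(1-\epsilon)\lambda .$$
Hence $q_{(1-\epsilon)\lambda}(S)\le\hat q\le q_{(1+\epsilon)\lambda}(S)$, which is (4).

For the average value-at-risk, integrate (4) over the levels in $[\lambda_0,\lambda]$. At levels below $\lambda_0$, use $|S|,|\hat S|\le T\|r\|$. The claim follows from the identity
$$\frac1\lambda\int_0^\lambda\mathrm{VaR}_{(1\pm\epsilon)u}(S)\,du=\mathrm{AVaR}_{(1\pm\epsilon)\lambda}(S).$$
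∎

**Corollary 2.** Repeated squaring over the $(\min,+)$ semiring finds the least total reward that has positive probability. This decides whether $p=0$.

Suppose that $p>0$ and, without loss of generality, $\epsilon\le1/2$. Apply Theorem 2(b) with accuracies $(\epsilon/8,\delta)$ for $\delta=2^{-1},2^{-2},\dots$. Stop when the computed tail probability satisfies $\hat p\ge8\delta/\epsilon$. By (1), this happens at the latest when $\delta\le\epsilon p/16$. At that point, (1) gives $(1-\epsilon/4)\hat p\le p\le e^{\epsilon/4}\hat p$, and so $|\hat p-p|\le\epsilon p$. ∎

**Corollary 3.** For (a), make the target absorbing with zero reward, and discard unreachable states. Let $p_{\min}$ be the least positive transition probability under the policy. From every state, the target is reached within $n$ steps with probability at least $p_{\min}^n$. For
$$T=n\,\lceil p_{\min}^{-n}\rceil\,\lceil\log_2(2/\delta)\rceil,$$
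we thus have $\mathbb P(S\ne S_T^\pi)\le\delta/2$. This horizon has polynomial bit length. Apply Theorem 2(b) with accuracies $(\epsilon,\delta/2)$.

For (b), we have $|S-S_T^\pi|\le\beta^T\|r\|/(1-\beta)\le\eta/2$ when
$$T=\Big\lceil\frac1{1-\beta}\Big\rceil\Big\lceil\log_2\Big(2+\frac{2\|r\|}{(1-\beta)\eta}\Big)\Big\rceil .$$
Apply Theorem 2(c) with slack $\eta/2$. ∎

### A.7 Proof of Theorem 3

By induction, each $\hat F_k(x,\cdot)$ is a nondecreasing step function that runs from zero to one. It has $O(\log(1/\delta')/\epsilon')$ jumps, because its values lie on the grid. Each possible jump location is the sum of a jump location of $\hat F_{k+1}$ and a reward atom of some $J_k^\pi$. There are polynomially many such integers, and they have polynomial length. Hence the algorithm runs in polynomial time, and $\hat y$ exists.

Write $K_k^\pi=(K^\pi)^{*(t_{k+1}-t_k)}$ for the exact blocks. Let $F_k(x,y)$ be the least probability, over review policies, that the reward collected from state $x$ at date $t_k$ onward is smaller than $y$. Backward induction gives
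$$F_H(x,y)=\mathbf 1\{y>0\},\qquad F_k=\min_{\pi\in\Pi_k}K_k^\pi F_{k+1}.$$
Let $G_k(x,y)$ be the corresponding probability under the rule of Algorithm 2, started with remaining target $y$. With $\alpha_k=2(H-k)\epsilon'$, we claim that
$$\hat F_k\le e^{\alpha_k}(F_k+\lambda\alpha_k),\qquad G_k\le e^{\alpha_k}(\hat F_k+\lambda\alpha_k).\tag{15}$$

Both inequalities hold for $k=H$. Suppose that they hold for $k+1$, and fix $(x,y)$. Rounding a value $p$ up to the grid gives a number between $p$ and $e^{\epsilon'}(p+\delta')$. If $\pi$ attains $F_k(x,y)$, then at this point
$$\hat F_k\le e^{\epsilon'}\big(J_k^\pi\hat F_{k+1}+\delta'\big)\le e^{2\epsilon'}\big(K_k^\pi\hat F_{k+1}+2\delta'\big)\le e^{\alpha_k}(F_k+\lambda\alpha_k).$$
If instead $\pi$ is the choice of Algorithm 2, then $J_k^\pi\hat F_{k+1}\le\hat F_k$ at this point, and
$$G_k=K_k^\pi G_{k+1}\le e^{\alpha_{k+1}}\big(K_k^\pi\hat F_{k+1}+\lambda\alpha_{k+1}\big)\le e^{\alpha_{k+1}}\big(e^{\epsilon'}(\hat F_k+\delta')+\lambda\alpha_{k+1}\big).$$
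This proves (15). The block approximation was applied only to the monotone function $\hat F_{k+1}$.

Now $\alpha_0=\epsilon/8$. For any review policy $\pi$, the integer $y=q_\lambda(S_T^\pi)$ satisfies $F_0(x_0,y)\le\lambda$. By (15),
$$\hat F_0(x_0,y)\le e^{\epsilon/4}\lambda\le(1+\epsilon/2)\lambda,$$
so $y\le\hat y$. Also by (15),
$$\mathbb P\big(S_T^{\hat\pi}<\hat y\big)\le e^{\epsilon/8}(1+5\epsilon/8)\lambda\le e^{3\epsilon/4}\lambda\le(1+\epsilon)\lambda,$$
so $\hat y\le q_{(1+\epsilon)\lambda}(S_T^{\hat\pi})$. These two bounds are (5). ∎

### A.8 Proof of Theorem 4

**(a)** Given positive integers $w_1,\dots,w_m$, consider an $m$-step process that independently pays $w_i$ or zero at step $i$, each with probability $1/2$. Its tail probabilities are multiples of $2^{-m}$. An approximation with $\epsilon=\delta=2^{-m-4}$ has additive error at most $2^{-m-2}$, and so determines them exactly. Comparing two consecutive integer thresholds decides Subset Sum.

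**(b)** Consider the NP-complete knapsack question: given positive integers $v_i,w_i$ for $i\le m$, and $V,W$, is there a set $I$ with $\sum_{i\in I}v_i\le V$ and $\sum_{i\in I}w_i\ge W$?

Put $b=m+2$, and use two states, *on* and *off*. For each item $i$, prescribe three consecutive phases, each with a single action.

1. One step moves to *on*.
2. For $bv_i$ steps, *on* moves to *off* with probability $1/2$, and *off* stays put.
3. One step pays $-w_i$ if the state is *on*.

All other rewards are zero. Item $i$ is charged with probability $2^{-bv_i}$, independently of the other items. Put $\lambda=2^{-bV-1}$.

If a feasible set exists, then $\mathbb P(S_T\le-W)\ge2^{-bV}=2\lambda$, and (5) gives $\hat y\le-W$. Otherwise, a union bound over sets gives
$$\mathbb P(S_T\le-W)\le2^m\,2^{-b(V+1)}=\lambda/2,$$
and (5) gives $\hat y>-W$.

**(c)** Take a 3-CNF formula with $m$ variables and $s$ clauses. Let $p_1,\dots,p_m$ be the first $m$ primes, and put $T=\prod_ip_i$. An integer $t$ encodes the assignment in which variable $i$ is true exactly when $p_i$ divides $t$. By the Chinese remainder theorem, every assignment is encoded by some $t\in\{0,\dots,T-1\}$.

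For each clause, build a deterministic cycle whose length is the product of the primes of its variables. Let $\psi=1$ at the positions whose residues satisfy the clause, and $\psi=0$ at the other positions. Add an initial state with $\psi=0$ and two actions. The action *wait* stays there, and the action *go* moves to position zero of the cycle of a uniformly random clause. On the cycles, both actions advance by one position.

The list consists of the two constant policies. With rewards $r(x,a,x')=\psi(x')-\psi(x)$, we have $S_T=\psi(x_T)$. The instance has polynomial size.

If the assignment encoded by $t$ satisfies the formula, choosing *go* at time $T-1-t$ gives $S_T=1$ almost surely. If the formula is unsatisfiable, every policy has $\mathbb P(S_T=0)\ge1/s$, because the clause is drawn after the departure time is chosen. For $\lambda=1/(2s)$ and $\epsilon=1/2$, condition (5) gives $\hat y\ge1$ in the first case and $\hat y\le0$ in the second. ∎
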